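# The Composition Barrier: Adaptive Smoothing and Softmax Are Suboptimal for Certified Teacher Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free policy adaptation chooses among $N$ teachers through state-dependent weights, and these weights must resist $\ell_2$ perturbations of the state. Certified weights are usually assembled from Gaussian smoothing and softmax steps whose guarantees are then combined. We show that, in the worst case, this method is suboptimal for its own certificate by a power of $\log N$.

Suppose the teachers have 1-Lipschitz scores and the weights must satisfy the Gaussian smoothing certificate at scale $\sigma$. Consider any adaptive combination of Gaussian releases of Lipschitz features, softmax steps, and arbitrary certified steps of small cost, under the standard sum-of-squares accounting. For large $N$, we construct scores in dimension $\operatorname{polylog}N$ on which every such combination has regret $\Omega(\sigma\log N/\sqrt{\log\log N})$. A single softmax already attains $O(\sigma\log N)$. On the same scores, a different rule satisfies the exact certificate with regret $\sigma\sqrt{\log N}$.

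For arbitrary 1-Lipschitz scores in any dimension, we give a certified rule with regret $O(\sigma(\log N)^{3/4})$. For certified teachers with Lipschitz value functions, it yields a student with a cumulative reward certificate under persistent attacks. The best worst-case exponent remains open between $1/2$ and $3/4$.

## 1 Introduction

A student that reuses trained teachers must decide, at each observed state, how far to trust each one. An attacker who perturbs the observation also perturbs this decision. CAST, by Zhao et al. [1], controls the effect with two weighting rules. For discrete actions it takes a softmax of Lipschitz scores. For continuous actions it adds Gaussian noise to the state and records how often each teacher wins a vote. In both cases, the student's certificate is assembled from certificates for its parts.

Stable weights cannot always favor the best teacher. At certificate scale $\sigma$, softmax gives up $O(\sigma\log N)$ in score, and Gaussian voting for the top score gives up $O(\sigma\sqrt d)$ in dimension $d$. One might hope to reach the optimum by smoothing better features, using many rounds, or mixing the two rules. We ask whether any such assembly can do so. The question presents *three difficulties*.

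First, *adaptivity is powerful*. Adaptive Gaussian queries can nearly reproduce the utility of softmax [2], and on linear scores Gaussian noise does much better than softmax. A lower bound must cover every choice of features and any number of rounds.

Second, *a feature can be sensitive to all teachers at once*. Later rounds may uncover and exploit such sensitivity, so counting the teachers examined in each round is not enough.

Third, *a better rule needs a different kind of proof*. Its output must satisfy the certificate at every state, although its intermediate quantities do not.

Our contributions are as follows.

- We prove that no assembled rule improves on softmax by more than $O(\sqrt{\log\log N})$ in the worst case. On the same instance, a certified rule does almost quadratically better. The gap is polynomial in the state dimension (Thm. 1).
- We give a rule that breaks this barrier for all Lipschitz scores, in every dimension, while keeping the exact Gaussian certificate (Thm. 2).
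- We derive the corresponding statements for cumulative reward (Thm. 3).

## 2 Related Work

**Smoothing and composition.** The certificate we study is that of randomized smoothing [3], equivalently Gaussian differential privacy in the Euclidean metric [4]. Its composition underlies adaptive randomized smoothing [5], and policy smoothing extends it to trajectories [6]. Known dimension barriers [7] concern additive noise and norms other than $\ell_2$. Ours concerns $\ell_2$ itself and permits adaptive nonlinear features.

**Stable selection.** Softmax is the exponential mechanism [8]. Epasto et al. [9] determine optimal tradeoffs for rules that see only the vector of scores. Steinke [10] asked whether Gaussian queries can replace the exponential mechanism, and Leeman and Manurangsi [2] showed that they can, up to powers of $\log\log N$. These are the closest results we know. We show that on Euclidean inputs the two mechanisms together still fall short of what their certificate allows. To our knowledge, $O(\sigma\log N)$ was the best published dimension-free regret under this certificate.

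**Borrowed tools.** Our integration by parts is the one used in score attacks [11]. Truncating a Euclidean metric by a Gaussian kernel appears in [12]. Our local inverse adapts convex-analytic proofs of Kirszbraun's theorem [13], and the router of Sec. 4.1 is a form of propose-test-release [14].

## 3 Preliminaries

Write $n=\log N$. Norms are Euclidean, $\xi$ denotes a standard Gaussian vector, and $\Phi$ is the standard Gaussian CDF. The constants $c,C,C_1$ are absolute.

**Routers and certificates.** Teacher $i$ has a 1-Lipschitz score $u_i:\mathbb R^d\to\mathbb R$. A *router* maps each state $s$ to a distribution $w(s)$ on $[N]$. Its regret is
$$\operatorname{Reg}(w)=\sup_s\Big(\max_i u_i(s)-\sum_i w_i(s)u_i(s)\Big).$$

Two laws $P,Q$ are *$\mu$-close* if $Q(E)\le\Phi(\Phi^{-1}(P(E))+\mu)$ for every event $E$. This relation is symmetric. A kernel $p(\cdot\mid s)$ has *Gaussian cost $\lambda$* if its laws at any $s,s'$ are $\lambda|s-s'|$-close. A router is *$\sigma$-certified* if it has Gaussian cost $1/\sigma$.

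Let $\mathcal I(q)=\Phi'(\Phi^{-1}(q))$. This function is concave, symmetric about $1/2$, and zero at $0$ and $1$. It satisfies $\mathcal I(q)\ge cq\sqrt{\log(1/q)}$ for $q\le1/2$. It is also the maximum of $\mathbb E[\xi_1p]$ over random variables $0\le p\le1$ of mean $q$.

Put $w_E=\sum_{i\in E}w_i$. A locally Lipschitz router with positive weights is $\sigma$-certified if, for every $E$ and almost everywhere along every line with unit direction $v$,
$$|\partial_vw_E|\le\mathcal I(w_E)/\sigma. \tag{1}$$

**Definition 1** (Assembled router). An *assembled router at scale $\sigma$* runs finitely many steps. Step $t$ draws $Y_t\sim p_t(\cdot\mid s,Y_{<t})$. Its kernel and its cost $\lambda_t$ may depend on $Y_{<t}$, and it has one of three types.

- **Gaussian:** $Y_t=g(s)+\xi$, where $g$ is a $\lambda_t$-Lipschitz map into any Euclidean space.
- **Exponential:** $p_t(E\mid s',Y_{<t})\le e^{\lambda_t|s-s'|}p_t(E\mid s,Y_{<t})$ for all $s,s',E$.
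- **Weak:** any kernel of Gaussian cost $\lambda_t\le1/(\sigma\sqrt n)$.

Every history must satisfy $\sum_t\lambda_t^2\le\sigma^{-2}$. The selected teacher $J$ is any randomized function of the transcript $Y$. All kernels take values in standard Borel spaces and may depend arbitrarily on the score functions.

An exponential step has Gaussian cost at most $\sqrt{\pi/2}\,\lambda_t$, so this budget is the usual accounting up to a constant. Each weighting rule of [1] is a single step. Softmax at temperature $2\sigma$ is an assembled router with regret at most $2\sigma n$.

**Lemma 1** (Costs [3, 4, 15])**.**

1. A Gaussian step has Gaussian cost $\lambda_t$.
2. Every step in Def. 1 satisfies $\mathrm{KL}(p_t(\cdot\mid s,Y_{<t})\,\|\,p_t(\cdot\mid s',Y_{<t}))\le\lambda_t^2|s-s'|^2/2$.
3. Let $\mu_t$ be constants. If two processes have $\mu_t$-close conditional laws at step $t$ for every common history, their joint laws are $(\sum_t\mu_t^2)^{1/2}$-close.

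**Lemma 2** (Transport inequality [16])**.** *If $P=\mathcal N(b,\tau^2I)$, then $W_2^2(Q,P)\le2\tau^2\,\mathrm{KL}(Q\|P)$ for every law $Q$. The same bound therefore holds for the squared distance between the means.*

**Lemma 3** (Lasry–Lions regularization [17])**.** *Let $u$ be 1-Lipschitz and $\rho>0$. The function*
$$\tilde u(s)=\sup_y\inf_x\Big(u(x)+\frac{|x-y|^2}{4\rho}-\frac{|y-s|^2}{2\rho}\Big)$$
*is 1-Lipschitz, is within $\rho$ of $u$, and has a $(1/\rho)$-Lipschitz gradient.*

## 4 Aggregation Beyond Composition

Both constructions are given for $\sigma=1$. Rescaling states and scores gives every other $\sigma$.

### 4.1 Aggregation for Folded Scores

We take linear scores on a latent space and fold that space into a set of small diameter. Gaussian noise still works locally, but the small diameter limits what any globally Lipschitz feature can reveal.

For large $N$, set
$$r=\frac{n}{12\sqrt{\log n}},\qquad m=\lceil20n^{17}\rceil,\qquad\kappa=\frac1{2n^8}.$$
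Choose unit vectors $v_1,\dots,v_N\in\mathbb R^m$ with $|\langle v_i,v_j\rangle|\le\kappa$ for $i\ne j$. Normalized random sign vectors work, by Hoeffding's inequality and a union bound.

**Lemma 4** (Folding)**.** *For large $N$, there are $d\le n^{18}$, a finite 1-net $A$ of $\{z\in\mathbb R^m:|z|\le m\}$, and a 1-Lipschitz map $F:\mathbb R^m\to\mathbb R^d$ whose image has diameter at most $2r$, with the following property. Put $\delta(s)=\operatorname{dist}(s,F(A))$ and $\Omega=\{\delta<r/50\}$. There is a locally 3-Lipschitz map $\varphi:\Omega\to\mathbb R^m$ with $\varphi(F(a))=a$ for all $a\in A$.*

**Folded scores.** Let $\chi$ clip a number to $[-3r,3r]$. Define
$$u_i(s)=\frac1{700}\Big(1-\frac{200\,\delta(s)}r\Big)_+\chi\big(\langle v_i,\varphi(s)\rangle\big) \tag{2}$$
on $\Omega$, and $u_i=0$ elsewhere. The local Lipschitz constant is at most $603/700$, so each score is 1-Lipschitz on $\mathbb R^d$.

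**Test weights.** Let $G(z)$ be the law of $\arg\max_i\langle v_i,z+6\xi\rangle$, and let $\mathrm{Unif}$ be uniform on $[N]$. Define
$$\alpha(s)=\Big(\Phi\Big(\frac{r/100-\delta(s)}6\Big)-\frac1N\Big)_+,\qquad w^{\rm test}=(1-\alpha)\,\mathrm{Unif}+\alpha\,G\circ\varphi. \tag{3}$$
For large $N$, $\alpha$ vanishes where $\delta\ge3r/200$. Thus (3) is defined at every state.

### 4.2 Aggregation for Arbitrary Lipschitz Scores

Adding noise to the state moves it by about $\sqrt d$. We instead let the noise act only through the first-order expansion of each score.

**Linearized weights.** Apply Lem. 3 with $\rho=n^{3/4}$ to each score. Set $\theta=2C_1n^{-1/4}$, with $C_1$ as in Appx. C.2. Define
$$w^{\rm lin}(s)=\mathbb E\,\operatorname{softmax}\Big(\Big(\frac{\tilde u_i(s)+2\langle\nabla\tilde u_i(s),\xi\rangle}{\theta}\Big)_{i\in[N]}\Big). \tag{4}$$
The same $\xi$ is used for all teachers. Given the regularized scores, sampling a teacher takes $N$ value and gradient evaluations. We make no efficiency claim for the regularization itself.

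## 5 Robustness Certification

### 5.1 Action Certification

**Theorem 1** (Composition barrier)**.** *For all sufficiently large $N$ and every $\sigma>0$, there are $d\le(\log N)^{18}$ and bounded 1-Lipschitz scores $u_1,\dots,u_N$ on $\mathbb R^d$ such that:*

*(a) every assembled router at scale $\sigma$ has regret at least $c\,\sigma\log N/\sqrt{\log\log N}$;*

*(b) some $\sigma$-certified router has regret at most $\sigma\sqrt{\log N}$.*

**Theorem 2** (Dimension-free certified routing)**.** *For all $N\ge2$, $d\ge1$, $\sigma>0$ and all 1-Lipschitz scores, some $\sigma$-certified router has regret at most $C\sigma(\log N)^{3/4}$. If $d\ge N\ge3$, some 1-Lipschitz scores force regret at least $c\sigma\sqrt{\log N}$ on every $\sigma$-certified router.*

The proof of Thm. 1(a) draws the latent point from a Gaussian law. Integration by parts expresses the router's gain through a martingale $S_t$, which measures the sensitivity of the transcript. Because the folded space has small diameter, we can resample a tiny amount of latent noise at every step while barely changing the transcript. This bounds the total variance of $S_t$ by a polynomial in $n$.

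Consequently, only polynomially many teachers ever become correlated with $S_t$. No step can create a large correlation at once, so the router gains no more than it would from a maximum of polynomially many Gaussians. That maximum is $O(\sqrt{\log n})$, whereas the maximum over all teachers is of order $\sqrt n$. Full proofs are in Appx. A to C.

### 5.2 Cumulative Reward Certification

Consider an MDP with states in $\mathbb R^d$, bounded vector rewards and discount $\gamma<1$. Fix a target preference $\omega$, and let $V_i$ be the value of teacher $\pi_i$ under $\omega$.

**Theorem 3** (Cumulative reward certificate)**.** *Suppose that each teacher has Gaussian cost $1/\sigma_0$ and that each $V_i$ is known and $L$-Lipschitz. At every step, let the student draw $J$ from the router of Thm. 2 for the scores $V_i/L$, and then draw an action from $\pi_J$. Put $\lambda=(\sigma^{-2}+\sigma_0^{-2})^{1/2}$.*

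*(a) Without attack, the student's value is at least $\max_iV_i(s)-CL\sigma(\log N)^{3/4}/(1-\gamma)$ at every state $s$.*

*(b) Let an attacker move every observation by at most $\epsilon$, depending on the entire history. Every function $R\in[0,1]$ of the first $H$ steps of the true trajectory satisfies*
$$\mathbb E_{\rm attack}R\ \ge\ \int_0^1\Phi\Big(\Phi^{-1}\big(\mathbb P_{\rm clean}(R>y)\big)-\lambda\epsilon\sqrt H\Big)\,dy.$$

*(c) For large $N$, there is a one-step problem with $L=1$ and state-independent teachers in which every student using an assembled router at scale $\sigma$ earns at least $c\sigma\log N/\sqrt{\log\log N}$ less than the best teacher from some initial state.*

Part (b) holds for the normalized return of every preference simultaneously and needs no smoothness of the dynamics. The proof is in Appx. D.

## 6 Conclusion

In the worst case, no adaptive assembly of smoothing and softmax steps does substantially better than one softmax. Certifying the output as a whole saves a power of $\log N$.

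The barrier concerns the accounting in Def. 1 and worst-case Lipschitz scores. It does not say that the particular scores used in [1] are hard. Its constants are asymptotic, and we report no experiments. We have not closed the gap between the exponents $1/2$ and $3/4$ in Thm. 2.

## A Proof of the Folding Lemma (Lem. 4)

**The map $F$.** Take a 1-net $A$ with $|A|\le(3m)^m$. The Gaussian kernel is positive definite, so there is a Hilbert-space-valued map $\psi$ with
$$\langle\psi(z),\psi(z')\rangle=r^2e^{-|z-z'|^2/(2r^2)}.$$
Its distances lie between $0.88\min\{r,|z-z'|\}$ and $\min\{2r,|z-z'|\}$.

By the Johnson–Lindenstrauss lemma, $\psi(A)$ embeds in dimension $d=O(m\log m)\le n^{18}$ with all distances multiplied by factors in $[0.6,1]$. We obtain points $s_a\in\mathbb R^d$ with
$$\tfrac12\min\{r,|a-a'|\}\le|s_a-s_{a'}|\le\min\{2r,|a-a'|\}. \tag{5}$$
Extend $a\mapsto s_a$ to a 1-Lipschitz map on $\mathbb R^m$ by Kirszbraun's theorem, and project onto the convex hull of the $s_a$. This gives $F$.

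**The map $\varphi$.** Fix $s\in\Omega$, write $\delta=\delta(s)$, and let $A_s=\{a:|s_a-s|<r/4\}$. By (5),
$$|a-a'|\le2|s_a-s_{a'}|\qquad(a,a'\in A_s). \tag{6}$$
For a distribution $P$ on $A_s$, let $\bar a,\bar s$ be the means of $a,s_a$. Put $X=\mathbb E_P|s_a-\bar s|^2$ and $X'=\mathbb E_P|a-\bar a|^2$. Averaging the square of (6) gives $X'\le4X$.

Let $P$ minimize
$$K_s(P)=2|\bar s-s|^2+X-X'/8,$$
and set $\varphi(s)=\bar a$. A point mass at a nearest $s_a$ gives $K_s=2\delta^2$, while $K_s\ge2|\bar s-s|^2+X/2$ always. Hence the minimizer has $|\bar s-s|\le\delta$ and $X\le4\delta^2$.

Take $a$ in the support of $P$, and let $y=|s_a-\bar s|$. The derivative of $K_s$ toward the point mass at $a$ vanishes:
$$0=4\langle\bar s-s,s_a-\bar s\rangle+y^2-X-\tfrac18\big(|a-\bar a|^2-X'\big).$$
By (6), $|a-\bar a|^2\le4(y^2+X)$. Therefore $0\ge y^2/2-4\delta y-6\delta^2$, and so $y\le10\delta$. Thus $P$ is supported on points with $|s_a-s|\le11\delta<0.22r$. In particular, $\varphi(s_a)=a$.

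Now let $s'\in\Omega$ satisfy $|s-s'|\le0.03r$, and let $P'$ be a minimizer for $s'$, with means $\bar a',\bar s'$. Each of $P,P'$ is feasible in both problems. The function $K_s$ equals $|\bar s|^2+|\bar a|^2/8$ plus an affine function of $P$. Optimality gives
$$K_s(P')-K_s(P)\ge|\bar s'-\bar s|^2+|\bar a'-\bar a|^2/8.$$
Adding the symmetric inequality yields
$$4\langle s'-s,\bar s'-\bar s\rangle\ge2|\bar s'-\bar s|^2+|\bar a'-\bar a|^2/4.$$
Hence $|\bar a'-\bar a|\le\sqrt8\,|s'-s|$. This proves that $\varphi$ is well defined and locally 3-Lipschitz. □

## B Proofs for the Composition Barrier

Fix $\sigma=1$, the scores (2), and an assembled router. A Gaussian step can be replaced by $k=\lceil n\rceil$ independent releases of $g(s)/\sqrt k+\xi$, whose sum divided by $\sqrt k$ has the original law. After this replacement, and padding with steps of cost zero, there are exactly $T$ steps. Each is exponential or weak.

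Put $\tau=n^{-2}$ and $\nu=r/\sqrt n$, and draw $b\sim\mathcal N(0,\nu^2I_m)$. We compare two experiments.

- In the **real** experiment, every step receives the state $F(z)$, where $z=b+\tau\xi$.
- In the **resampled** experiment, step $t$ receives $F(z_t)$, where $z_t=b+\tau\xi_t$ and the $\xi_t$ are independent.

### B.1 Resampling the Latent Noise

**Lemma 5.** *For every $b$, the transcripts of the two experiments are within total variation distance $\tau r$.*

*Proof.* Fix $b$ and consider the real experiment. The image of $F$ has diameter at most $2r$. By Lem. 1 and the chain rule, the transcript laws at any two of its points have KL divergence at most $2r^2$. The mutual information between $z$ and $Y$ is therefore at most $2r^2$.

Given $Y$, couple $z$ optimally in $W_2$ with a variable $z'\sim\mathcal N(b,\tau^2I)$. Then $z'$ is independent of $Y$, and Lem. 2 gives
$$\mathbb E|z-z'|^2\le4\tau^2r^2.$$

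Given $Y_{<t}$, the conditional laws of the next output in the real and resampled experiments are, respectively,
$$\mathbb E[p_t(\cdot\mid F(z),Y_{<t})\mid Y_{<t}]\quad\text{and}\quad\mathbb E[p_t(\cdot\mid F(z'),Y_{<t})\mid Y_{<t}].$$
The second identity uses the independence of $z'$ and $Y$. By joint convexity of KL and Lem. 1, their divergence is at most $\mathbb E[\lambda_t^2|z-z'|^2/2\mid Y_{<t}]$.

Sum over $t$ and use $\sum_t\lambda_t^2\le1$. The transcripts have KL divergence at most $2\tau^2r^2$, and Pinsker's inequality finishes the proof. □

### B.2 The Sensitivity Martingale

In the resampled experiment, define
$$\Delta_t=\tau^{-1}\mathbb E[\xi_t\mid b,Y_{\le t}],\qquad S_t=\sum_{j\le t}\Delta_j.$$
Given $b$, this is a martingale.

**Lemma 6.** *The following statements hold.*

1. $\mathbb E\langle v_J,b\rangle=\nu^2\,\mathbb E\langle v_J,S_T\rangle$.
2. $\mathbb E[|S_T|^2\mid b]\le4r^2/\tau^2\le4n^6$.
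3. *For every unit vector $v$ and real $h$,* $\mathbb E[e^{h\langle v,\Delta_t\rangle}\mid b,Y_{<t}]\le e^{h^2\lambda_t^2/2}$. *At an exponential step, also $|\langle v,\Delta_t\rangle|\le\lambda_t$ almost surely.*

*Proof.* (1) Given $z_1,\dots,z_T$, the law of $b$ is Gaussian. The gradient of its log-density is $-b/\nu^2+\sum_t\xi_t/\tau$, which has conditional mean zero. Since $J$ is independent of $b$ given the $z_t$,
$$\mathbb E\langle v_J,b\rangle=\nu^2\,\mathbb E\Big\langle v_J,\sum_t\xi_t/\tau\Big\rangle.$$
Later steps depend on $\xi_t$ only through $Y_t$, so $\mathbb E[\xi_t\mid b,Y,J]=\tau\Delta_t$.

(2) Given $b$ and $Y_{<t}$, the mutual information between $\xi_t$ and $Y_t$ is at most $2r^2\lambda_t^2$, again by Lem. 1 and the diameter bound. Lem. 2 gives $\mathbb E[|\tau\Delta_t|^2\mid b,Y_{<t}]\le4r^2\lambda_t^2$. Sum over the orthogonal increments.

(3) Fix $Y_{<t}$, and let $\bar p(E\mid b)=\mathbb E\,p_t(E\mid F(b+\tau\xi),Y_{<t})$. Differentiating the Gaussian convolution gives, conditionally on $b$ and $Y_{<t}$,
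$$\partial_v\bar p(E\mid b)=\mathbb E[\langle v,\Delta_t\rangle\mathbf 1_E].$$

At an exponential step, $\bar p$ inherits the ratio bound. Hence $|\partial_v\bar p(E\mid b)|\le\lambda_t\bar p(E\mid b)$ for every $E$. This gives $|\langle v,\Delta_t\rangle|\le\lambda_t$, and Hoeffding's lemma applies.

At a weak step, $\bar p$ inherits Gaussian cost $\lambda_t$, because $q\mapsto\Phi(\Phi^{-1}(q)+\mu)$ is concave for $\mu\ge0$. Hence $\mathbb E[\langle v,\Delta_t\rangle\mathbf 1_E]\le\lambda_t\mathcal I(\bar p(E\mid b))$. Taking $E=\{\langle v,\Delta_t\rangle>y\}$ gives
$$\mathbb E(\langle v,\Delta_t\rangle-y)_+\le\sup_q\big(\lambda_t\mathcal I(q)-yq\big)=\mathbb E(\lambda_tZ-y)_+,$$
where $Z\sim\mathcal N(0,1)$. Both variables are centered, so $\langle v,\Delta_t\rangle$ is dominated by $\lambda_tZ$ in convex order. The moment bound follows. □

### B.3 Few Teachers Become Candidates

**Lemma 7.** *For large $N$ and every $b$,* $\mathbb E[\max_i\langle v_i,S_T\rangle\mid b]\le6\sqrt{\log n}$.

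*Proof.* Group the steps into consecutive blocks. Start a new block at step $t$ if the current block is nonempty and adding $\lambda_t^2$ would leave its total squared cost above $1/n$. Since $\lambda_t$ is determined by $Y_{<t}$, the block boundaries are stopping times.

Any two consecutive blocks have total squared cost above $1/n$, so there are at most $2n+1$ blocks. Each block either has total squared cost at most $1/n$ or consists of one exponential step. Which case holds is known when the block starts.

At the start of each block, make a list of the teachers with $1<\langle v_i,S\rangle\le4$, where $S$ is the current value of the martingale. Leave the list empty if $|S|^2>n^8$. A nonempty list of size $\ell$ satisfies
$$\ell^2\le|S|^2\,\Big|\sum_{i\text{ listed}}v_i\Big|^2\le n^8(\ell+\kappa\ell^2),$$
so $\ell\le2n^8$.

Consider three events.

- Some $\langle v_i,S\rangle$ increases by more than $3$ over a block. This cannot happen over a single exponential step. By Lem. 6(3), its probability is at most $(2n+1)Ne^{-9n/2}$.
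- At some time, $|S_t|^2>n^8$. By Lem. 6(2) and Doob's inequality, its probability is at most $4/n^2$.
- For some listed teacher, $\langle v_i,S\rangle$ increases by more than $5\sqrt{\log n}$ between the time of listing and time $T$. The list is known at that time, and the remaining squared cost is at most $1$. By Lem. 6(3), the probability is at most $(2n+1)\,2n^8\,n^{-25/2}$.

Suppose none of these occurs and $\langle v_i,S_T\rangle>4$. At the first block boundary where $\langle v_i,S\rangle$ exceeds $1$, it is at most $4$. That boundary precedes $T$, so $i$ is listed there. Hence $\langle v_i,S_T\rangle\le4+5\sqrt{\log n}$.

The three events have total probability $O(n^{-2})$. Each $\langle v_i,S_T\rangle$ is 1-subgaussian, so their maximum has second moment $O(n)$. By Cauchy–Schwarz, the three events contribute $o(1)$ to the expectation. □

### B.4 Restatement and Proof of Thm. 1(a)

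**Thm. 1(a).** *For the scores (2), every assembled router at scale $1$ has regret at least $cn/\sqrt{\log n}$.*

*Proof.* We bound the average regret at the random state $F(z)$. If $|z|\le m$, choose $a\in A$ within distance $1$ of $z$. Since $u_i(F(a))=\chi(\langle v_i,a\rangle)/700$,
$$\Big|u_i(F(z))-\frac{\chi(\langle v_i,z\rangle)}{700}\Big|\le2\qquad\text{for all }i.$$
Gaussian tail bounds give
$$r\,\mathbb P(|z|>m)=o(1),\qquad\mathbb E\max_i|\langle v_i,\tau\xi\rangle|=o(1),\qquad\mathbb E\max_i\big(|\langle v_i,b\rangle|-3r\big)_+=o(1).$$
Therefore
$$700\operatorname{Reg}(w)\ge\mathbb E\max_i\langle v_i,b\rangle-\mathbb E_{\rm real}\,\chi(\langle v_J,b\rangle)-O(1).$$

By the Sudakov–Fernique inequality, the first term is at least $\sqrt{1-\kappa}\,\nu$ times the expected maximum of $N$ independent standard Gaussians. For large $N$, it is therefore at least $\nu\sqrt n=r$.

By Lem. 5, passing to the resampled experiment changes the second term by at most $6r\cdot\tau r\le6$. Removing the clipping changes it by $o(1)$. Lems. 6(1) and 7 then bound it by
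$$6\nu^2\sqrt{\log n}+O(1)=r/2+O(1).$$
Thus $700\operatorname{Reg}(w)\ge r/2-O(1)$. □

## C Proofs for the Certified Routers

### C.1 Restatement and Proof of Thm. 1(b)

**Thm. 1(b).** *For the scores (2), the router (3) is 1-certified and has regret at most $\sqrt n$.*

*Proof.* **Regret.** Where $\delta\ge r/200$, all scores vanish. Elsewhere $\alpha\ge1-2/N$, because $r/1200\ge\sqrt{2n}$ for large $N$. The Gaussian argmax $G$ has regret at most $6\,\mathbb E\max_i\langle v_i,\xi\rangle\le6\sqrt{2n}$ for the linear scores. Clipping is monotone and 1-Lipschitz, so it cannot increase this regret. The total is at most $(6\sqrt{2n}+12r/N)/700\le\sqrt n$.

**Certificate.** Fix a nonempty proper set $E\subset[N]$. Put $e=|E|/N$, $g=G_E(\varphi(s))$ and $q=(1-\alpha)e+\alpha g$. Along any line, $q$ has derivative zero almost everywhere on $\{\alpha=0\}$. Where $\alpha>0$, Lem. 1 and the local Lipschitz bound for $\varphi$ give
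$$|\partial_vq|\le\tfrac12\alpha\,\mathcal I(g)+\tfrac16\mathcal I(\alpha+1/N)\,|g-e|. \tag{7}$$

Concavity of $\mathcal I$ gives two bounds:
$$\mathcal I(q)\ge\alpha\mathcal I(g)+(1-\alpha)\mathcal I(e),\qquad\mathcal I(q)\ge|g-e|\,\mathcal I(\alpha).$$
For the second, write $q$ as a convex combination that gives weight $|g-e|$ to $\alpha$ or $1-\alpha$, and the remaining weight to a point of $[0,1]$.

If $\alpha\ge1/2$, then $\mathcal I(\alpha+1/N)\le\mathcal I(\alpha)$. If $\alpha<1/2$, then $\mathcal I(\alpha+1/N)\le\mathcal I(\alpha)+\mathcal I(1/N)$ and $\mathcal I(1/N)\le\mathcal I(e)\le2\mathcal I(q)$. In both cases,
$$\mathcal I(\alpha+1/N)\,|g-e|\le3\,\mathcal I(q).$$
Each term of (7) is therefore at most $\mathcal I(q)/2$, which proves (1). □

### C.2 Restatement and Proof of Thm. 2

**Thm. 2.** *For any 1-Lipschitz scores, the router (4) is 1-certified and has regret at most $Cn^{3/4}$. For $d\ge N\ge3$, no 1-certified router has regret below $c\sqrt n$ for the coordinate scores.*

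*Proof.* **Certificate.** Fix a line with unit direction $v$. At almost every point of it, all gradients $a_i=\nabla\tilde u_i$ have derivatives $a_i'$ along the line, with $|a_i'|\le1/\rho$.

Let $p(\xi)$ be the softmax vector in (4). Fix a nonempty proper set $E$, and put $q=\mathbb E\,p_E$. By passing to the complement, assume $q\le1/2$. The derivative of the $i$-th logit along the line is
$$\frac{\langle a_i,v\rangle}{\theta}+\eta_i,\qquad\eta_i=\frac{2\langle a_i',\xi\rangle}{\theta}.$$

The first term acts on all logits exactly as moving $\xi$ with velocity $v/2$. By Gaussian integration by parts, its contribution to $\partial_vq$ is $\frac12\mathbb E[\langle v,\xi\rangle p_E]$. This has absolute value at most $\mathcal I(q)/2$.

The second term contributes $\mathbb E\sum_{i\in E,\,j\notin E}p_ip_j(\eta_i-\eta_j)$. With $M=\max_i|\langle\rho a_i',\xi\rangle|$, its absolute value is at most $4\,\mathbb E[Mp_E]/(\theta\rho)$. For every $h>0$, Jensen's inequality gives
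$$\exp\Big(\frac{h\,\mathbb E[Mp_E]}q\Big)\le\frac{\mathbb E\,e^{hM}}q\le\frac{2Ne^{h^2/2}}q.$$
Optimizing over $h$ yields
$$4\,\mathbb E[Mp_E]\le4q\sqrt{2\log(2N/q)}\le C_1\sqrt n\,\mathcal I(q)$$
for an absolute constant $C_1$. Since $\theta\rho=2C_1\sqrt n$, this contribution is also at most $\mathcal I(q)/2$. This proves (1).

**Regret.** For each $\xi$, softmax loses at most $\theta n$ against the largest perturbed score. Taking expectations gives
$$\sum_iw_i^{\rm lin}\tilde u_i\ge\max_i\tilde u_i-\theta n-2\,\mathbb E\max_i\langle a_i,\xi\rangle.$$
Hence the regret is at most $2\rho+\theta n+2\sqrt{2n}=O(n^{3/4})$.

**Lower bound.** Take $u_i(s)=s_i$. Some $j$ has $w_j(0)\le1/N$. Put $y=-\Phi^{-1}(1/N)\ge c\sqrt n$. The certificate gives $w_j(ye_j)\le1/2$, so the regret at $ye_j$ is at least $y/2$. □

## D Proof of the Cumulative Reward Certificate (Thm. 3)

(a) We use the policy improvement argument of [18]. Let $M=\max_iV_i$, and let $\mathcal T_i$ and $\mathcal T$ be the Bellman operators of teacher $i$ and the student. Then
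$$\mathcal TM=\sum_iw_i\,\mathcal T_iM\ge\sum_iw_iV_i\ge M-L\operatorname{Reg}(w).$$
Iterating shows that the student's value is at least $M-L\operatorname{Reg}(w)/(1-\gamma)$. Now apply Thm. 2.

(b) By Lem. 1(3), the pair consisting of $J$ and the action has Gaussian cost $\lambda$. Condition on the attacker's private randomness. For every common history, the clean and attacked laws of this pair are $\lambda\epsilon$-close, and the transition kernels coincide. By Lem. 1(3) again, the two trajectory laws are $\lambda\epsilon\sqrt H$-close. Apply this to the events $\{R>y\}$ and integrate over $y$.

(c) Take $N$ actions, let teacher $i$ always play action $i$, and end the episode after one step with reward $u_i(s)$ from Thm. 1. Then $V_i=u_i$, and the claim is Thm. 1(a). □
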